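# 𝒳-Armed Bandits: A Short Proof of the Regret Bound for Risk Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the generic regret bound for StoROO, the algorithm of Torossian, Garivier and Picheny for optimizing quantiles, CVaR and other functionals of a noisy black box. The proof consists of one chain of inequalities and one geometric sum. It uses no auxiliary proposition and never estimates the depth of the search tree. The rate and the generality are those of the original theorem. The constant printed there needs a correction: we show that it fails on an explicit family of instances, on which our bound is asymptotically attained.

## 1. Introduction

Let $\mathcal X\subset[0,1]^D$, and suppose that querying $x\in\mathcal X$ yields a sample from an unknown distribution $\mathbb P_x$. The objective is $g(x)=\psi(\mathbb P_x)$, where $\psi$ is any real functional, and $g$ attains its maximum $g^*$ at some $x^*$. After $T$ sequential observations the learner recommends a point $x_T$ and incurs the simple regret $r_T=g^*-g(x_T)$.

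When $\psi$ is the mean, optimistic algorithms for this problem include Zooming (Kleinberg et al., 2008), HOO (Bubeck et al., 2011) and StoOO (Munos, 2014). Torossian et al. (2019) extended StoOO to every functional for which confidence intervals are available. Their main theorem states that the resulting algorithm, StoROO, has regret of order $(\log T/T)^{1/(d+\alpha)}$. Here $d$ is the near-optimality dimension and $\alpha$ measures the cost of estimating $\psi$.

Two kinds of analysis are close to ours. The first goes through the depth of the tree (Munos, 2011, 2014; Valko et al., 2013). Torossian et al. take this route, with four propositions. These locate the expanded cells, bound the depth from below by an implicitly defined integer, bound the regret in terms of the depth, and count the near-optimal cells. A final computation then solves for the depth.

The second kind fixes an accuracy and counts the evaluations needed to reach or certify it (Perevozchikov, 1990; Bouttier et al., 2020; Bachoc et al., 2021; de Montbrun and Gerchinovitz, 2024). The last two works obtain finer information, for other algorithms. To do so they split $\mathcal X$ into layers of function values and assume that cell centers at different depths are separated.

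In this paper we use the realized regret as the accuracy. The inequality that makes an expanded cell near-optimal applies equally to the *recommended* point. Hence every expansion takes place at a scale of at least $r_T$, and adding up the costs of these scales bounds $T$ by a multiple of $r_T^{-(d+\alpha)}$. The first and third propositions above become one line, the second disappears, and the fourth takes two sentences.

The ingredients are classical. The optimism inequality, the packing argument and the charging of samples to the parent cell are those of Munos and of Torossian et al. Cutting the sum at an accuracy comes from the second group of works. Our contribution is the shorter argument, together with the corrected constant and its tightness.

Section 2 gives the setting, Section 3 states the theorem, and Section 4 discusses the constant. The proofs are in the appendix and use no external result.

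## 2. Problem setup

The setting is that of Torossian et al. (2019). Throughout, $\|\cdot\|$ is the supremum norm and balls are open.

### 2.1 Hierarchical partitioning

The algorithm is given a $K$-ary tree of cells $\mathcal P_{h,j}$, with $h\ge0$ and $1\le j\le K^h$. The root $\mathcal P_{0,1}$ is $\mathcal X$, and each cell is partitioned by its $K$ children. The cell $\mathcal P_{h,j}$ has a center $x_{h,j}$. For a decreasing positive sequence $\delta(h)$ and some $\nu>0$, the following hold.

**Assumption 1.** Every point of $\mathcal P_{h,j}$ is within distance $\delta(h)$ of $x_{h,j}$.

**Assumption 2.** The ball of radius $\nu\delta(h)$ around $x_{h,j}$ lies in $\mathcal P_{h,j}$.

### 2.2 Regularity and bias

The objective satisfies $g(x)\ge g^*-\beta\|x-x^*\|^\gamma$ on $\mathcal X$, and the algorithm knows constants $\hat\beta\ge\beta>0$ and $0<\hat\gamma\le\gamma$. The bias at depth $h$ is $B_h=\hat\beta\delta(h)^{\hat\gamma}$. Since $\|x-x^*\|\le1$ on $\mathcal X$, Assumption 1 gives

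$$
g(x_{h,j})+B_h\ge g^*\qquad\text{whenever }x^*\in\mathcal P_{h,j}.\tag{1}
$$

## 3. Stochastic Risk Optimistic Optimization

### 3.1 The algorithm

Each leaf $(h,j)$ of the current tree holds $N_{h,j}$ observations made at its center. It also holds a confidence interval $[L_{h,j},U_{h,j}]$ for $g(x_{h,j})$, possibly infinite. To *expand* a leaf is to replace it by its $K$ children and observe each of them once. An expanded cell keeps its last interval.

StoROO expands the root and then repeats the following round until $T$ observations have been made.

1. Select a leaf $(h,j)$ that maximizes the index $U_{h,j}+B_h$.
2. If $U_{h,j}-L_{h,j}\le B_h$, expand it. Otherwise observe it once more.

The recommendation $x_T$ is the center of an expanded cell with the largest $L_{h,j}$. The root, which has no interval, is recommended only if no other cell was expanded. Ties may be broken in any way.

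### 3.2 Analysis of the algorithm

Fix $\eta\in(0,1)$. Let $\mathcal A_\eta$ be the event that every interval computed during the run contains its target $g(x_{h,j})$. Two definitions describe the cost of estimation and the size of the near-optimal region.

**Definition 1 (safe constants).** Given positive $\theta,\kappa,\alpha$ with $\Lambda=\log(\theta T^2/\eta)>0$, put

$$
m_h=\Lambda\,(\kappa/B_h)^\alpha .
$$

Let $\mathcal B_\eta$ be the event that, throughout the run, $N_{h,j}\ge m_h$ implies $U_{h,j}-L_{h,j}\le B_h$. The vector $(\theta,\kappa,\alpha)$ is *safe* if $\mathbb P(\mathcal B_\eta)\ge1-\eta$.

Sample sizes are integers, so we also record the rounding factor

$$
\lambda=\sup_{h\ge1}\frac{\lceil m_h\rceil}{m_h}\le1+\frac1{m_1}.
$$

It tends to $1$ as $T\to\infty$. It equals $1$ when the thresholds are integers, which is how the original analysis treats them.

**Definition 2 (near-optimality).** Let $\mathcal X_\epsilon=\{x\in\mathcal X:g(x)\ge g^*-\epsilon\}$ and $\ell(x,y)=\hat\beta\|x-y\|^{\hat\gamma}$. We say that $g$ admits the *near-optimality dimension* $d\ge0$ with constant $C$ if, for every $0<\epsilon\le2B_0$, any family of disjoint $\ell$-balls of radius $\nu^{\hat\gamma}\epsilon/2$ centered in $\mathcal X_\epsilon$ has at most $C\epsilon^{-d}$ members.

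We do not need $d$ to be minimal. We have read three misprints of the original as its proofs require: the inequality defining $\mathcal X_\epsilon$ points as above, $C$ does not depend on $\epsilon$, and each observation costs one unit of budget.

**Theorem 3.** *Let $\delta(h)=c\rho^h$ with $c>0$ and $0<\rho<1$. Let $(\theta,\kappa,\alpha)$ be safe, and let $d$ and $C$ be as in Definition 2. On the event $\mathcal A_\eta\cap\mathcal B_\eta$, and hence with probability at least $\mathbb P(\mathcal A_\eta\cap\mathcal B_\eta)$, StoROO satisfies*

$$
r_T\le c_*\left[\frac{\lambda\log(\theta T^2/\eta)}{T}\right]^{\frac1{d+\alpha}},
\qquad
c_*=\left[\frac{KC\,(2\kappa/\rho^{\hat\gamma})^\alpha}{1-\rho^{\hat\gamma(d+\alpha)}}\right]^{\frac1{d+\alpha}}.\tag{2}
$$

The theorem holds for every budget, every functional and every construction of the intervals. In particular, safe constants with $\alpha=2$, such as those given by Torossian et al. for quantiles and CVaR, yield the rate $(\log T/T)^{1/(d+2)}$.

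## 4. Tightness of the constant

The bound printed by Torossian et al. (2019, Section 3.2) is $c_1(\Lambda/T)^{1/(d+\alpha)}$, where

$$
c_1=2\hat\beta\left[\frac{KC\kappa^\alpha(2\hat\beta)^{-d}}{1-\rho^{\hat\gamma(d+\alpha)}}\right]^{\frac1{d+\alpha}}
=\big(\hat\beta\rho^{\hat\gamma}\big)^{\frac\alpha{d+\alpha}}\,c_* .\tag{3}
$$

The extra factor comes from two slips in their final computation. The threshold of depth $h+1$ is evaluated at depth $h$, and a power of $\hat\beta$ is lost.

By (3), Theorem 3 implies the printed bound whenever $(\hat\beta\rho^{\hat\gamma})^\alpha\ge\lambda$. With integer thresholds this condition reads $\hat\beta\rho^{\hat\gamma}\ge1$. The next proposition shows that no proof can extend this range.

**Proposition 4.** *Let $K\ge2$ and $0<\hat\beta\le K$. There is an instance of Theorem 3 with observations in $[0,1]$, with*

$$
\rho=1/K,\qquad\hat\gamma=1,\qquad d=0,\qquad\alpha=2,\qquad\lambda=1,
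$$

*and with $\mathbb P(\mathcal A_\eta\cap\mathcal B_\eta)=1$, on which $r_T$ is at least $\frac{K-1}{K+2}$ times the bound (2).*

Letting $K$ grow shows that (2) cannot be improved by any absolute factor smaller than $1$. Moreover, given $u\in(0,1)$, take $K$ with $(K-1)/(K+2)>u$ and set $\hat\beta=uK$. The printed bound is then $u$ times the bound (2), so it is violated. Thus it has a counterexample for every value of $\hat\beta\rho^{\hat\gamma}$ below $1$. Appendix A.2 also gives a counterexample with ordinary Hoeffding intervals.

**Remark.** The factor $\lambda$ cannot simply be deleted either. With noiseless observations and $L_{h,j}=U_{h,j}=g(x_{h,j})$, every $\kappa>0$ is safe. Without $\lambda$, letting $\kappa\to0$ would give $r_T=0$, even when no center is a maximizer.

## 5. Conclusion

The regret bound for StoROO follows from one observation: the algorithm never expands a cell whose scale $2B_h$ is below its final regret. Counting samples on this basis replaces the depth analysis and gives a constant that is asymptotically attained. We have not determined the best constant for a fixed $K$ or for a specific family of confidence intervals.

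## Appendix A

### A.1 Proofs related to the generic analysis

**Proof of Theorem 3.** Work on $\mathcal A_\eta\cap\mathcal B_\eta$. We may assume $r_T>0$. Write $q=\rho^{\hat\gamma}$ and $\epsilon_h=2B_h=\epsilon_0q^h$.

Consider a round in which a cell $(h,j)$ with $h\ge1$ is expanded, and let $(h^*,j^*)$ be the leaf containing $x^*$ in that round. Then

$$
\min\{g(x_{h,j}),\,g(x_T)\}\;\ge\;L_{h,j}\;\ge\;U_{h,j}+B_h-\epsilon_h\;\ge\;U_{h^*,j^*}+B_{h^*}-\epsilon_h\;\ge\;g^*-\epsilon_h .
$$

The first inequality holds by $\mathcal A_\eta$, since the recommended cell has a lower bound of at least $L_{h,j}$. The second is the expansion test, the third is the selection rule, and the fourth follows from $\mathcal A_\eta$ and (1).

Thus *for every expanded cell $(h,j)$, both $x_{h,j}$ and $x_T$ lie in $\mathcal X_{\epsilon_h}$*. This includes the root: its center is in $\mathcal X_{\epsilon_0}$ by (1), so all expanded centers are, and $x_T$ is one of them.

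In particular, expansions occur only at depths with $\epsilon_h\ge r_T$. At such a depth, the expanded cells contain disjoint balls of radius $\nu\delta(h)$ centered in $\mathcal X_{\epsilon_h}$. These are $\ell$-balls of radius $\nu^{\hat\gamma}\epsilon_h/2$, so there are at most $C\epsilon_h^{-d}$ of them.

Every observation belongs to one of the $K$ children of an expanded cell. By $\mathcal B_\eta$, a child at depth $h+1$ is observed at most $\lceil m_{h+1}\rceil\le\lambda\Lambda\,(2\kappa/(q\epsilon_h))^\alpha$ times. Therefore

$$
T\;\le\;KC\lambda\Lambda\Big(\frac{2\kappa}{q}\Big)^{\alpha}\sum_{h:\ \epsilon_h\ge r_T}\epsilon_h^{-(d+\alpha)}
\;\le\;KC\lambda\Lambda\Big(\frac{2\kappa}{q}\Big)^{\alpha}\,\frac{r_T^{-(d+\alpha)}}{1-q^{d+\alpha}},
$$

because the sum, read backwards, is geometric with ratio $q^{d+\alpha}$ and first term at most $r_T^{-(d+\alpha)}$. This is (2). ∎

### A.2 Proofs related to the tightness of the constant

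Nothing in this subsection is needed for Theorem 3.

**Proof of Proposition 4.** Split $\mathcal X=[0,1]$ recursively into $K$ equal intervals, numbered from the left. Then $\delta(h)=K^{-h}/2$ and $\nu=1$. Take $\beta=\hat\beta$ and $\gamma=\hat\gamma=1$, so that $B_h=\beta K^{-h}/2$. Let $\psi$ be the mean, and let the observation at $x$ be exactly

$$
g(x)=1-\beta\min\Big\{x,\frac1{K+1}\Big\}\in[0,1].
$$

Disjoint balls in Definition 2 have centers at least $\epsilon/\beta$ apart. If $\epsilon<\beta/(K+1)$, then $\mathcal X_\epsilon=[0,\epsilon/\beta]$ holds at most two such centers. Otherwise $\mathcal X_\epsilon=[0,1]$ holds at most $K+2$. So we may take $d=0$ and $C=K+2$.

Set $T=K+(K-1)K^3$, $\theta=\alpha=2$ and $\kappa=B_1/\sqrt\Lambda$. Then $m_h=K^{2(h-1)}$ and $\lambda=1$. A cell with fewer than $m_h$ observations is given the interval $(-\infty,+\infty)$. Once it has $m_h$ observations, of common value $y$, it is given $[y,y]$ if $j=1$ and $[y,y+B_h]$ if $j>1$. Both $\mathcal A_\eta$ and $\mathcal B_\eta$ hold surely.

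After the first $K$ observations, the cell $(1,1)$ has index $1$. The other $K-1$ cells of depth one pass the expansion test and have index

$$
1-\frac\beta{K+1}+\frac\beta K>1 .
$$

When one of them is expanded, each of its children has infinite index until it has been observed $K^2$ times. The child's index then drops to

$$
1-\frac\beta{K+1}+\frac\beta{K^2}<1 .
$$

So these $K-1$ cells are expanded in turn, at a cost of $K^3$ observations each, which exhausts the budget. One of them is recommended, and $r_T=\beta/(K+1)$.

Let $R$ denote the bound (2). Using $\kappa^2\Lambda=\beta^2/(4K^2)$ and $T\ge(K-1)K^3$, we get

$$
R^2=\frac{\beta^2K^3(K+2)}{(K^2-1)\,T}\le\frac{(K+1)(K+2)}{(K-1)^2}\,r_T^2\le\Big(\frac{K+2}{K-1}\Big)^2r_T^2 .\qquad∎
$$

**A counterexample with Hoeffding intervals.** Keep the same partition, with $\hat\beta=\beta\le1$ and $\hat\gamma=\gamma=1$, and observe $g(x)=1-\beta x$ without noise. Then $d=0$ and $C=2$. Use the empirical mean plus or minus $\sqrt{\Lambda/(2N_{h,j})}$ as the interval. The vector $(2,\sqrt2,2)$ is safe, and both events hold surely.

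The printed bound equals $\beta a_T$, where $a_T$ does not depend on $\beta$ and tends to $0$ as $T\to\infty$. Fix $T$ with $a_T<1/2$, and then take $\beta$ so small that $B_1<\sqrt{2\Lambda/T}$. No cell of depth one can pass the expansion test. Hence $x_T=1/2$ and $r_T=\beta/2>\beta a_T$.
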